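# Limits on the Gain from Node Variables in Joint Latent Space Models with Partly Shared Latent Variables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Joint latent space models use node variables to improve the estimation of a network's latent positions. We determine how much improvement is possible when only some latent variables are shared. Consider a logistic inner-product network on $n$ nodes, with bounded parameters and expected degrees of order $d\ge\log n$. A fixed number of leading latent coordinates are reproduced, with root mean squared error $\delta$, by the strong factors of $q$ Gaussian node variables. An eigengap separates them from $r\ge1$ further coordinates, which may be arbitrarily weak.

For fixed $r$, the minimax risk for the leading coordinates is of order $\min(1/d,\ \delta^2+1/q+1/d^2)$. Thus no number of node variables can do more than square the network-only rate $1/d$. For general $r$ the last term becomes $r^2/d^2$, up to logarithmic factors, so the gain is at most polylogarithmic once $r\ge d^{1/2}$. The upper bounds are attained by convex programming, without knowledge of $r$ or $\delta$.

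We also study confidence sets that are valid for all $r$ and $\delta$. When $r=0$ and the density is below a small constant, their optimal squared diameter is of order $\min(1/d,\ \delta^2+1/q+d^{-3/2})$.

*Some key words:* Confidence set; Latent space model; Minimax lower bound; Node variables; Weak factors.

## 1. INTRODUCTION

Latent space models explain the links of a network by unobserved positions of its nodes (Hoff et al., 2002; Ma et al., 2020). A node with about $d$ links can be located with squared error of order $1/d$. When many variables are also recorded on each node, one may hope to do much better.

Zhang et al. (2022) introduced a joint model in which the same positions generate the links and the node variables. For dense networks, they proved that a gradient step using sufficiently many node variables reduces the error of a network-only estimator. Their Remark 1 considers two relaxations. The two sets of latent variables might be only approximately linearly related, or they might only partly overlap. They left the second case for future work.

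This paper asks how far the improvement can go under these relaxations. A parameter count suggests that it can go very far. With enough node variables, the span of the shared coordinates is effectively known. Only a matrix of fixed size remains to be estimated from about $nd$ links, which suggests a squared error of order $1/(nd)$. We show that this count is misleading. Network-specific coordinates that are too weak to detect still change the average link probabilities, and this change can imitate a rescaling of the shared coordinates.

Several later papers are closely related. Li et al. (2025) study factor models for network-linked data with shared and source-specific factors. Chen et al. (2026) combine a network with proxy embeddings by weighting. Their bound consists of a harmonic mean of the two single-source rates and a term that agrees, up to a logarithm, with the parameter count above. Li et al. (2023) and Tian et al. (2026) develop likelihood inference for networks of known dimension whose coordinates are all strong. For dense logistic models of unrestricted dimension, known bounds concern the whole matrix and are of order $n^{-1/2}$ per entry (Cai & Zhou, 2013; Davenport et al., 2014; Ma et al., 2020). To our knowledge, none of this work determines the cost of weak network-specific coordinates for the shared ones.

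Our contributions are as follows, under the boundedness, eigengap and loading assumptions of Section 3. The main result is a lower bound. With $r$ network-specific coordinates, $1\le r\le d^{1/2}$, every estimator has worst-case risk at least of order $r^2/\{d^2\log^8(2r)\}$. This holds even if the factors of the node variables are observed without error. We then give an estimator that matches the bound apart from the logarithm and retains the rate $1/d$ for every $r$. Finally, for densities below a small constant, we show that the best squared error that can be certified without knowing the network dimension is of order $d^{-3/2}$.

## 2. PROPOSED METHOD

### 2.1. *Partly shared latent space model*

Let $\log n\le d\le n$, and put $\rho=d/n$ and $\nu=n/d^{1/2}$. We often use the relations $\rho\nu=d^{1/2}$, $n/\rho=\nu^2$ and $n^{1/2}\le\nu\le n$. Define
$$p(\theta)=\frac{\rho e^\theta}{1+\rho e^\theta},\qquad \omega(\theta)=\frac1{p'(\theta)}=\rho^{-1}e^{-\theta}+2+\rho e^\theta .$$

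The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=p(\Theta_{ij})$, where
$$\Theta=\alpha1_n^T+1_n\alpha^T+ZZ^T,\qquad Z=[Z_S,Z_N].\tag{1}$$
Here $Z_S\in\mathbb R^{n\times k}$ holds the shared coordinates and $Z_N\in\mathbb R^{n\times r}$ the network-specific ones. Independently of $A$, we observe
$$Y=1_n\gamma^T+Z_YB+\Xi\in\mathbb R^{n\times q},\tag{2}$$
where $Z_Y\in\mathbb R^{n\times k'}$, $k'\ge k$, and $\Xi$ has independent $N(0,1)$ entries. The Gaussian model of Zhang et al. (2022) corresponds to $d=n$, $r=0$ and equal column spaces of $Z_S$ and $Z_Y$.

Write $K=Z_SZ_S^T$ and $G=Z_NZ_N^T$. The target is $K$, that is, $Z_S$ up to rotation. The loss is
$$\ell(K',K)=\|K'-K\|_F^2/n^2 .$$
Under the assumptions below, it is equivalent to the simulation criterion of Zhang et al. (2022), applied to $Z_S$.

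### 2.2. *Estimation*

The functions $p$, $\omega$, $\exp$ and $\log$ act on matrices entrywise, as does the addition of a scalar. The entrywise product is $\circ$, and powers of matrices are ordinary matrix powers. Let $\|\cdot\|$ be the operator or Euclidean norm, and $\|\cdot\|_{(s)}$ the Schatten $s$-norm. The factorization norm, also called the max-norm, is
$$\|H\|_{\rm m}=\min\{\max_i\|a_i\|\max_j\|b_j\|:\ H_{ij}=a_i^Tb_j\}.$$

Let $J=I_n-1_n1_n^T/n$, and let $\Pi_X$ be the projection onto the column space of $X$. For symmetric $H$, let $[H]_k$ retain the positive parts of its $k$ largest eigenvalues. Define the one-step correction
$$T(\Theta')=\Theta'+\{A-p(\Theta')\}\circ\omega(\Theta').$$
In the algorithm, $M$ is the parameter bound of Section 3 and $\bar M=M^2+2M$. The constants $C_1$ and $C_2$ are fixed in Section A of the Supplementary Material.

*Algorithm 1.* Estimation of the shared coordinates.

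Input: $A$, $Y$, $k$, $k'$, $M$, $d$.

1. Let $\tilde\Omega$ minimize $\|A-\rho(1-A)\circ\Omega'\|$ over symmetric $\Omega'$ with $\|\Omega'\|_{\rm m}\le e^{\bar M}$ and all entries at least $e^{-\bar M}$.
2. Let $\hat\Theta$ minimize $\|\Theta'\|_{(1)}$ over symmetric $\Theta'$ with $\|\Theta'\|_{\rm m}\le\bar M$ and $\|\Theta'-\log\tilde\Omega\|\le C_1\nu$. Take $\hat\Theta=0$ if this set is empty. Put $\hat K_A=[J\hat\Theta J]_k$.
3. Multiply the $k'$ leading left singular vectors of $JY$ by $n^{1/2}$. Project each row onto the ball of radius $M$, and centre the columns. Call the result $X$, and replace it by zero unless $X^TX\succeq nI/2$.
4. Put $\hat K_Y=[\Pi_XT(\hat\Theta)\Pi_X]_k$.

Output: $\hat K=\hat K_Y$ if $\|\hat K_Y-\hat K_A\|_F\le2C_2\nu$, and $\hat K=\hat K_A$ otherwise.

Steps 1 and 2 are semidefinite programs. The first uses an estimating equation that is linear in the odds. The second adapts the matrix Dantzig selector of Candès & Plan (2011).

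## 3. THEORETICAL RESULTS

Fix $k'\ge k\ge1$ and $M\ge16k'$. The positive constants $c$ and $C$ depend only on these quantities, and in Theorem 3 also on the confidence level. Throughout, $n$ exceeds a constant with the same dependence, and $\log n\le d\le n$.

*Assumption 1.* We have $JZ=Z$, $Z_S^TZ_N=0$ and $\lambda_k(K)-\|G\|\ge n/M$, where $\lambda_k$ is the $k$th largest eigenvalue. Also $|\alpha_i|\le M$ and $\|Z_i\|\le M$ for every node $i$.

*Assumption 2.* We have $JZ_Y=Z_Y$ and $Z_Y^TZ_Y=nI$, and the rows of $Z_Y$ have norm at most $M$. The eigenvalues of $BB^T/q$ lie in $[1/M,M]$.

*Assumption 3.* We have $\min_H\|Z_S-Z_YH\|_F^2\le n\delta^2$.

Let $\mathcal F(r,\delta)$ be the resulting parameter space. Assumption 1 makes $Z_S$ the $k$ leading principal coordinates of the network, so the target is defined without reference to $Y$. The columns of $Z_N$ may be arbitrarily small or zero, so the spaces are nested. The largest, $\mathcal F(n,\infty)$, restricts neither the network dimension nor the relevance of the node variables.

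**THEOREM 1.** *For all $r\ge0$ and $\delta\ge0$, the output of Algorithm 1 satisfies*
$$\sup_{\mathcal F(r,\delta)}\mathbb E\,\ell(\hat K,K)\le C\min\Big\{\frac1d,\ \delta^2+\frac1q+\frac{(r+1)^2}{d^2}\Big\}.$$

The proof is in Section A of the Supplementary Material. The bound $C/d$ comes from an operator norm estimate for $\hat\Theta-\Theta$ that does not involve the dimension. The next theorem shows that each term is needed when $r\ge1$.

**THEOREM 2.** *Let $r\ge1$ and $r_*=\min(r,d^{1/2})$. Then*
$$\inf_{\bar K}\sup_{\mathcal F(r,\delta)}\mathbb E\,\ell(\bar K,K)\ge c\min\Big(\frac1d,\ \delta^2+\frac1q\Big)+\frac{c\,r_*^2}{d^2\log^8(2r_*)},\tag{3}$$
*where the infimum is over all estimators. The last term remains a lower bound if $\delta=0$ and $(Z_Y,B,\gamma)$ is known. Every estimator based on $A$ alone has worst-case risk at least $c/d$ on $\mathcal F(0,0)$.*

The proof is in Section B. For fixed $r\ge1$, the two theorems give the minimax rate
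$$\min(1/d,\ \delta^2+1/q+1/d^2).$$
Under exact sharing, node variables begin to improve the rate at $q\asymp d$ and stop improving it at $q\asymp d^2$.

If $r=\lceil d^a\rceil$ with $a\ge0$, $\delta=0$ and $q\ge d^2$, the rate is $d^{-\max(1,\,2-2a)}$ up to logarithms. In the dense setting of Zhang et al. (2022), $n^{1/2}$ network-specific coordinates therefore remove all but a polylogarithmic gain.

The mechanism is simplest in a sparse network. Give the nodes of one group hidden signs $s_i$, and add $\epsilon s_is_j$ to their log odds. The signs cannot be reliably detected when $d\epsilon^2$ is small. On average, however, they multiply the odds within the group by about $\cosh\epsilon$. Slightly stretching the coordinate that distinguishes the group has the same effect. The resulting ambiguity is of order $\epsilon^2\asymp1/d$.

With many hidden coordinates these shifts add up, but cycle counts then reveal their presence. Cycles of length $j\ge3$ measure the $j$th moment of the strengths $\epsilon$, whereas the shift depends on the second moment. We therefore compare two distributions of strengths that differ in the second moment and agree in many higher ones.

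We next ask how much of the improvement can be certified from the data. Fix $\beta\in(0,1/10]$. Call a confidence set $\mathcal C$ *honest* if it contains $K$ with probability at least $1-\beta$ throughout $\mathcal F(n,\infty)$. Define
$$|\mathcal C|^2=\sup_{K',K''\in\mathcal C}\ell(K',K''),\qquad \psi(\delta)=\min\big(1/d,\ \delta^2+1/q+d^{-3/2}\big).$$

**THEOREM 3.** (a) *Every honest set satisfies, for every $\delta\ge0$,*
$$\sup_{\mathcal F(0,\delta)}{\rm pr}\{|\mathcal C|^2\ge c\,\psi(\delta)\}\ge1/2 .$$

(b) *There is a constant $\rho_0>0$ such that, if $d\le\rho_0n$, a single honest set satisfies, for every $\delta\ge0$,*
$$\inf_{\mathcal F(0,\delta)}{\rm pr}\{|\mathcal C|^2\le C\psi(\delta)\}\ge1-\beta .$$

Parts (a) and (b) are proved in Sections B and C, respectively. Suppose that the fully shared model is true, $q\ge d^2$ and $d\le\rho_0n$. Algorithm 1 then has risk $O(d^{-2})$, while the best honest set has squared diameter of order $d^{-3/2}$. The classical obstruction for honest sets (Li, 1989) would suggest $1/(dn^{1/2})$, which is smaller in a sparse network.

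*Remark 1.* The terms involving $r$, and the term $d^{-3/2}$, do not depend on $Y$ being Gaussian. Their lower bounds keep the law of $Y$ fixed. The upper bounds hold for any matrix $X$ independent of $A$ with centred columns, bounded rows and $X^TX\succeq nI/2$. One replaces $\delta^2+1/q$ by $\mathbb E\|(I-\Pi_X)Z_S\|_F^2/n$.

*Remark 2.* Several ingredients have precedents. Bias from independent omitted variables in nonlinear models is classical (Gail et al., 1984). Armstrong et al. (2022) treat weak factors in linear panel regression, and a square-root barrier also occurs in sparse regression (Cai & Guo, 2017). Second moment calculations for hidden signs appear in Mossel et al. (2015). Moment matching follows Lepski et al. (1999) and Cai & Low (2011). Signed triangles are due to Bubeck et al. (2016). Theorem 3(a) uses about $d^{3/4}$ hidden coordinates, a scale related to the detection of latent geometry with smooth links (Liu & Rácz, 2021; Mao et al., 2026).

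## 4. DISCUSSION

In the worst case, the benefit of node variables is limited by what they omit from the network, even when they measure the shared factors perfectly. The lower bounds rely on weak network-specific coordinates. They do not apply if all coordinates are known to be strong.

Three questions remain open here. For growing $r$, Theorems 1 and 2 differ by the factor $\log^8(2r_*)$. We do not claim that the term $d^{-2}$ in Theorem 1 is necessary when $r=0$. Finally, Theorem 3(b) needs a small density, because its proof uses the positive Taylor coefficients of the exponential link. The other results hold for all $\log n\le d\le n$.

## SUPPLEMENTARY MATERIAL

### A. Proof of Theorem 1

We use four known facts.

(F1) The norm $\|\cdot\|_{\rm m}$ dominates the entries and is submultiplicative under $\circ$. Moreover, $\|H\circ H'\|_{(s)}\le\|H\|_{\rm m}\|H'\|_{(s)}$ for $1\le s\le\infty$ (Ando et al., 1987).

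(F2) Put $W=A-P$, including the diagonal. Since $n\max P_{ij}\le Cd$ and $d\ge\log n$, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which $\|W\|\le Cd^{1/2}$ and all degrees are at most $Cd$. This follows from Lei & Rinaldo (2015, Theorem 5.2) and Chernoff's bound.

(F3) Let $U,U'$ contain the $j$ leading eigenvectors of symmetric matrices $H,H'$. For some orthogonal $Q$,
$$\|U'-UQ\|_F\le(8j)^{1/2}\|H'-H\|/\{\lambda_j(H)-\lambda_{j+1}(H)\}$$
(Yu et al., 2015, Theorem 2).

(F4) For $Z'\in\mathbb R^{n\times k}$, some orthogonal $Q$ satisfies $\|Z'-Z_SQ\|_F^2\le2\|Z'Z'^T-K\|_F^2/\lambda_k(K)$ (Tu et al., 2016, Lemma 5.4).

Assumption 1 gives $\|\Theta\|_{\rm m}\le\bar M$. For a power series $f(\theta)=\sum f_j\theta^j$, let $|f|_*=\sum|f_j|(\bar M+1)^j$. If $\|H\|_{\rm m},\|H'\|_{\rm m}\le\bar M$, then (F1) and the factorization of $a^j-b^j$ give
$$\|f(H)\|_{\rm m}\le|f|_*,\qquad\|f(H)-f(H')\|_{(s)}\le|f|_*\|H-H'\|_{(s)}.\tag{S1}$$
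The quantities $|\rho\omega|_*$ and $|\rho\omega'|_*$ are bounded.

On bounded intervals $p'\asymp\rho$ and $|p''|\le p'$. Hence, for matrices $\Theta^1,\Theta^2$ with bounded entries,
$$T(\Theta^1)-T(\Theta^2)=\{A-p(\Theta^2)\}\circ\{\omega(\Theta^1)-\omega(\Theta^2)\}+R,\qquad|R_{ij}|\le C(\Theta^1_{ij}-\Theta^2_{ij})^2.\tag{S2}$$

**LEMMA 1.** *For a suitable $C_1$, on $\mathcal E$ we have $\|\hat\Theta-\Theta\|\le C\nu$ and $\|\hat\Theta-\Theta\|_{(1)}\le C(r+1)\nu$.*

*Proof.* The matrix $\Omega=\exp(\Theta)$ is feasible in Step 1. For every feasible $\Omega'$,
$$A-\rho(1-A)\circ\Omega'=(1+\rho\Omega')\circ W+\rho(1-P)\circ(\Omega-\Omega').$$
The first term on the right has norm at most $Cd^{1/2}$, by (F1). Optimality of $\tilde\Omega$ therefore gives $\|(1-P)\circ(\Omega-\tilde\Omega)\|\le C\nu$.

The entrywise reciprocal of $1-P$ is $1+\rho\Omega$, which has bounded factorization norm. Thus $E=\tilde\Omega\circ\exp(-\Theta)-1$ satisfies $\|E\|\le C\nu$ and $\|E\|_{\rm m}\le C$. The entries of $1+E$ are bounded away from zero, so $|\log(1+E_{ij})-E_{ij}|\le CE_{ij}^2$. Entrywise domination by a nonnegative matrix implies domination in operator norm. Hence
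$$\|\log\tilde\Omega-\Theta\|\le\|E\|+C\|E\circ E\|\le(1+C\|E\|_{\rm m})\|E\|\le C_1\nu .$$
So $\Theta$ is feasible in Step 2, and $\Delta=\hat\Theta-\Theta$ has norm at most $2C_1\nu$.

Put $\Delta_2=(I-\Pi_\Theta)\Delta(I-\Pi_\Theta)$ and $\Delta_1=\Delta-\Delta_2$. Then
$$\|\Theta\|_{(1)}\ge\|\hat\Theta\|_{(1)}\ge\|\Theta\|_{(1)}+\|\Delta_2\|_{(1)}-\|\Delta_1\|_{(1)},$$
so $\|\Delta\|_{(1)}\le2\|\Delta_1\|_{(1)}$. Finally, $\Delta_1$ has rank at most $2(k+r+2)$ and norm at most $2\|\Delta\|$. ∎

Define $\eta=n^{-1/2}\|(I-\Pi_X)Z_S\|_F$.

**LEMMA 2.** *We have $\mathbb E\eta^2\le C(\delta^2+1/q)$. For a suitable $C_2$, we have $\|\hat K_A-K\|_F\le C_2\nu$ on $\mathcal E$. For every symmetric $H$,*
$$\|[\Pi_XH\Pi_X]_k-K\|_F\le Cn\eta+Cn^{-1}\|X^T(H-\Theta)X\|.\tag{S3}$$

*Proof.* The matrix $JYY^TJ-qJ$ differs from $Z_YBB^TZ_Y^T$ by
$$Z_YB\Xi^TJ+J\Xi B^TZ_Y^T+J(\Xi\Xi^T-qI)J,$$
whose expected squared Frobenius norm is at most $Cn^2q$. The eigengap is at least $nq/M$. By (F3), applied on $1_n^\perp$, the scaled singular vectors are within Frobenius distance $a$ of some $Z_YQ$, where $\mathbb Ea^2\le Cn/q$.

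Projecting the rows and centring do not increase this distance. If $a\le n^{1/2}/4$, then $X$ is retained and $\eta\le\delta+Ma/n^{1/2}$. Otherwise $\eta\le M\le4Ma/n^{1/2}$. This proves the first claim.

Next let $G'\succeq0$ satisfy $KG'=0$ and $\|G'\|\le\|G\|$. Let $\Pi'$ be the leading rank-$k$ eigenprojection of a symmetric $H'$, and write $\Pi_S=\Pi_{Z_S}$. Then
$$H'\Pi'-K=(H'-K-G')\Pi'+(K+G')(\Pi'-\Pi_S).$$
Projection onto the positive semidefinite cone is a contraction, so (F3) gives
$$\|[H']_k-K\|_F\le C\|H'-K-G'\|.$$
Taking $H'=J\hat\Theta J$ and $G'=G$ proves the second claim.

For (S3), take $G'=(I-\Pi_S)\Pi_XG\Pi_X(I-\Pi_S)$. We have $\Pi_X\Theta\Pi_X=\Pi_X(K+G)\Pi_X$ and $\|\Pi_XK\Pi_X-K\|\le Cn\eta$. Also $\|G\Pi_X\Pi_S\|=\|G(I-\Pi_X)\Pi_S\|\le Cn\eta$. Therefore $\|\Pi_X\Theta\Pi_X-K-G'\|\le Cn\eta$. The claim follows because either $X=0$ or $X^TX\succeq nI/2$. ∎

*Proof of Theorem 1.* Condition on $Y$, and let $u,v$ be columns of $X$. Their entries are bounded. Since $T(\Theta)-\Theta=W\circ\omega(\Theta)$, independence gives
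$$\mathbb E[u^T\{T(\Theta)-\Theta\}v]^2\le Cn^2/\rho\le C\nu^4 .$$
On $\mathcal E$, equations (S1) and (S2) and Lemma 1 give
$$|u^T\{T(\hat\Theta)-T(\Theta)\}v|\le C\rho^{-1}\|W\|\,\|\Delta\|_{(1)}+C\|\Delta\|_F^2\le C(r+1)\nu^2 .$$
By (S3),
$$\mathbb E\{\ell(\hat K_Y,K)1_{\mathcal E}\}\le C\{\mathbb E\eta^2+(r+1)^2/d^2\}.$$

On $\mathcal E$, the selection rule ensures $\|\hat K-K\|_F\le\min(3C_2\nu,\|\hat K_Y-K\|_F)$. Outside $\mathcal E$ the loss is bounded, so that event contributes at most $Cn^{-2}\le Cd^{-2}$. ∎

### B. Proofs of Theorem 2 and Theorem 3(a)

#### B.1. *The construction*

Fix a set $\mathcal I$ of $N=2\lfloor n/4\rfloor$ nodes, and put $x_1=1_{\mathcal I}-(N/n)1_n$. Then $\|x_1\|^2\ge n/5$. Choose $x_2,\dots,x_{k'}\in\{0,\pm1\}^n$ with zero sums, disjoint supports outside $\mathcal I$, and $\|x_j\|^2\ge n/(4k')$. Let $Z_Y$ have columns $n^{1/2}x_j/\|x_j\|$. Take $\gamma=0$ and any $B$ with $BB^T=qI$.

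Let $s_1,\dots,s_m$ be independent vectors that vanish outside $\mathcal I$ and are uniform among the sign vectors on $\mathcal I$ with sum zero. For strengths $\epsilon_1,\dots,\epsilon_m\in[0,\epsilon_0]$, put
$$h=\sum_l\epsilon_ls_ls_l^T,\qquad V=2\sum_l\log\cosh\epsilon_l,\qquad p_0=p(-2).$$
Then $p_0\le1/8$ and $p_0\asymp\rho$. Define
$$\Theta=-3\,1_n1_n^T+\{1-(\tfrac12-p_0)V\}1_{\mathcal I}1_{\mathcal I}^T+\sum_{j=2}^kx_jx_j^T+\{1+p_0(1-p_0)V\}h.\tag{S4}$$
The two terms in $V$ offset the effect of the hidden coordinates on the mean link probability and on one another.

Suppose that $m\epsilon_0\le1/(32k')$. Then $|h_{ij}|\le1/32$ and $V\le m\epsilon_0^2\le32^{-2}$. Expanding $1_{\mathcal I}=x_1+(N/n)1_n$ puts (S4) in the form (1), with
$$K=K(V)=\{1-(\tfrac12-p_0)V\}x_1x_1^T+\sum_{j=2}^kx_jx_j^T,\qquad G=\{1+p_0(1-p_0)V\}h .$$

Each $s_l$ is orthogonal to $1_n$ and to every $x_j$. Also $|\alpha_i|\le3$, $\|Z_i\|^2\le3$, $\lambda_k(K)\ge n/(6k')$ and $\|G\|\le n/(32k')$. The parameter therefore lies in $\mathcal F(m,0)$. The law of $Y$ is the same throughout this family, and
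$$\ell\{K(V),K(V')\}\ge c(V-V')^2.\tag{S5}$$

#### B.2. *Comparison of two mixtures*

**LEMMA 3.** *There is a constant $c_1>0$ with the following property. Let $\epsilon_0=tc_1d^{-1/2}$ with $0<t\le1/2$, and let $m\le n$ satisfy $m\epsilon_0\le1/(32k')$. Let $L\ge3$, and let $\pi_0,\pi_1$ be laws on $[0,\epsilon_0]$ whose $j$th moments agree for $3\le j<L$. Let $\mathbb Q_a$ be the marginal law of $A$ under (S4) when the strengths are drawn independently from $\pi_a$, independently of the signs. Then*
$${\rm TV}(\mathbb Q_0,\mathbb Q_1)\le Cm(t^L+\epsilon_0).$$

*Proof.* Only links within $\mathcal I$ are affected. Their probabilities are $F(h_{ij},V)$, where for scalar arguments
$$F(h,V)=\frac{p_0e^\xi}{1+p_0(e^\xi-1)},\qquad\xi=h-V/2+p_0V\{1+(1-p_0)h\}.$$

*Step 1: an approximate heat equation.* For complex $|h|,|V|\le1/4$, we can write
$$F=p_0e^{h-V/2}+p_0^2\Phi(h,V),$$
where $\Phi$ is analytic and bounded by an absolute constant. The operator $\mathcal D=\partial_V+\frac12\partial_h^2$ annihilates the first term. Direct differentiation gives
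$$\mathcal DF(h,0)=F(1-F)\{p_0+p_0(1-p_0)h-F\},\qquad F=F(h,0).$$
The expression in braces vanishes to second order at $h=0$. Thus $\mathcal D\Phi$ and $\partial_h\mathcal D\Phi$ vanish at the origin. Cauchy's estimates yield
$$|\mathcal D\Phi(h,V)|\le C(|V|+|h|^2)\qquad(|h|,|V|\le1/8).\tag{S6}$$

*Step 2: one coordinate at a time.* Change the law of the strengths from $\pi_0$ to $\pi_1$ one index at a time. It suffices to bound each change by $C(t^L+\epsilon_0)$. By convexity of total variation, we may condition on the strengths and signs of all other coordinates.

Now let $h$ and $V$ denote the contributions of those other coordinates, and put $F_{ij}=F(h_{ij},V)$. If the remaining coordinate has strength $\epsilon$ and signs $s$, the link probability is
$$F(h_{ij}+\epsilon s_is_j,\ V+2\log\cosh\epsilon)=F_{ij}+s_is_ja_{ij}(\epsilon)+b_{ij}(\epsilon).$$
Here $a_{ij}$ is odd, $b_{ij}$ is even, and both are analytic for $|\epsilon|\le1/8$. On that disc, $|a_{ij}(\epsilon)|\le C\rho|\epsilon|$.

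The exponential part of $F$ contributes exactly zero to $b_{ij}$, because $\cosh\epsilon\cdot e^{-\log\cosh\epsilon}=1$. Hence $b_{ij}=p_0^2\{\epsilon^2\mathcal D\Phi(h_{ij},V)+O(\epsilon^4)\}$. By (S6),
$$|b_{ij}(\epsilon)|\le C\rho^2\epsilon_0^2(V+h_{ij}^2+\epsilon_0^2)\qquad(0\le\epsilon\le\epsilon_0).$$

For $i\ne j$, the variable $h_{ij}$ is a sum of independent terms bounded by $\epsilon_0$. Each has mean at most $\epsilon_0/(N-1)$ in absolute value. Since $m\le n$, it follows that $\mathbb Eh_{ij}^4\le Cm^2\epsilon_0^4$.

For small $c_1$, the probabilities with and without $b_{ij}$ lie in $[c\rho,1/2]$. By Pinsker's inequality, deleting all the $b_{ij}$ changes the law, on average over the conditioning, by at most
$$C\Big(\rho^{-1}\sum_{i<j}\mathbb Eb_{ij}^2\Big)^{1/2}\le Cn\rho^{3/2}m\epsilon_0^4\le C(d\epsilon_0^2)(m\epsilon_0)\epsilon_0\le C\epsilon_0 .$$

*Step 3: expansion of the likelihood ratio.* After this deletion, consider the likelihood ratio with respect to independent Bernoulli$(F_{ij})$ links, averaged over $s$. It equals
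$$\Lambda_\epsilon=\sum_\Gamma\kappa_\Gamma\prod_{ij\in\Gamma}a_{ij}(\epsilon)\frac{A_{ij}-F_{ij}}{F_{ij}(1-F_{ij})},\qquad\kappa_\Gamma=\mathbb E\prod_{ij\in\Gamma}s_is_j .$$
The sum runs over all sets $\Gamma$ of edges on $\mathcal I$, and its terms are orthogonal in $L^2$ of the reference law.

The formula also defines $\Lambda_\epsilon$ for complex $|\epsilon|\le c_1d^{-1/2}$. Put $u=C\rho|\epsilon|^2$, so that $|a_{ij}|^2/\{F_{ij}(1-F_{ij})\}\le u$. Choose $c_1$ so that $Nu\le1/4$. With $s'$ an independent copy of $s$,
$$\|\Lambda_\epsilon\|_{L^2}^2\le\sum_\Gamma\kappa_\Gamma^2u^{|\Gamma|}=\mathbb E\prod_{i<j}(1+us_is_js_i's_j')\le\mathbb Ee^{u(s^Ts')^2/2}\le(1-2Nu)^{-1/2}\le2 .$$
Here $s^Ts'$ is twice a sum of $N/2$ signs sampled without replacement. By Hoeffding's inequality, it is sub-Gaussian with variance proxy $2N$.

For a single edge or a path of two edges, $\kappa_\Gamma=-1/(N-1)$. For two disjoint edges, $\kappa_\Gamma=3/\{(N-1)(N-3)\}$. So for $0\le\epsilon\le\epsilon_0$, the terms with $|\Gamma|\in\{1,2\}$ have total squared norm at most $C(u+Nu^2)\le C\epsilon_0^2$.

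The sum of the terms with $|\Gamma|\ge3$ is an $L^2$-valued analytic function of $\epsilon$. It has norm at most 2 on the disc, and its Taylor series starts at order three or higher. Its $j$th coefficient has norm at most $2(c_1d^{-1/2})^{-j}$. On integrating against $\pi_1-\pi_0$, the orders below $L$ cancel. Therefore
$$\Big\|\int\Lambda_\epsilon\,{\rm d}(\pi_1-\pi_0)\Big\|_{L^2}\le C\epsilon_0+2\sum_{j\ge L}t^j .$$
This bounds the total variation and completes the proof. ∎

#### B.3. *The last term of* (3)

We use the following consequence of (S5). Suppose that ${\rm TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$ and that the two prior means of $V$ differ by $g$. Suppose also that, under each prior, $V$ is within $g/4$ of its mean with probability at least $7/8$. Then the minimax risk is at least $cg^2$.

To see this, project an estimator onto the line $\{K(V):V\in\mathbb R\}$ to obtain $\bar V$, and threshold $\bar V$ at the midpoint of the two means. The error probabilities of this test sum to at least $3/4$. Hence the two probabilities of $|\bar V-V|\ge g/4$ sum to at least $1/2$.

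First take $m=1$, $L=3$ and a small constant $t$. Let $\pi_0$ and $\pi_1$ be point masses at $0$ and $\epsilon_0$. Lemma 3 applies and $g\asymp1/d$. This proves the claim whenever $r_*$ is bounded by a constant.

For large $r_*$, take $m=\lfloor c_2r_*\rfloor$, $t=1/2$ and $L=\lceil2\log_2m\rceil$, where $c_2$ is a small constant. Put
$$\mu_j=(-1)^{j+1}\binom{2L}{L+j}\Big/\binom{2L}{L}\qquad(j=1,\dots,L).$$
A finite difference of order $2L$ annihilates polynomials of lower degree. Hence $\sum_j\mu_j=1/2$, and $\sum_j\mu_jj^{2a}=0$ for $1\le a<L$.

Assign mass $|\mu_j|/(2j^4)$ to the point $\epsilon_0j^2/L^2$, under $\pi_1$ if $j$ is odd and under $\pi_0$ if $j$ is even. These masses sum to less than one, and each law puts its remaining mass at zero. For $a\ge1$, the $a$th moments differ by
$$\tfrac12\epsilon_0^aL^{-2a}\sum_j\mu_jj^{2a-4}.$$
This equals $\epsilon_0^2/(4L^4)$ for $a=2$ and vanishes for $3\le a\le L+1$. Lemma 3 gives ${\rm TV}(\mathbb Q_0,\mathbb Q_1)\le C(1/m+c_2)\le1/4$.

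We have $0\le\epsilon^2-2\log\cosh\epsilon\le\epsilon^4/6$ and $\epsilon_0\le1/m$. For large $m$, the means of $V$ therefore differ by $g\ge m\epsilon_0^2/(5L^4)$. The standard deviation of $V$ is at most $m^{1/2}\epsilon_0^2$, which is $o(g)$ as $m\to\infty$. Chebyshev's inequality supplies the required concentration, and
$$g^2\ge c\,r_*^2/\{d^2\log^8(2r_*)\}.$$

#### B.4. *The remaining claims*

By the Gilbert–Varshamov bound, there are $e^{cn}$ sign vectors $s$ on $\mathcal I$, of the form $(\sigma,-\sigma)$, whose pairwise squared distances are at least $cn$. For small $a>0$, take
$$\alpha=0,\qquad r=0,\qquad Z_S=[x_1+as,x_2,\dots,x_k].$$
Applying the difference of two targets to $x_1$ shows that they are separated by loss at least $ca^2$. The Kullback–Leibler divergence between any two of the network laws is at most $Cnda^2$.

If $Z_Y$ is kept as in Section B.1, these parameters lie in $\mathcal F(0,\delta)$ whenever $a\le\delta$, and $Y$ carries no information about $s$. If instead the first column of $Z_Y$ is taken proportional to $x_1+as$, they lie in $\mathcal F(0,0)$. In that case $Y$ adds at most $Cnqa^2$ to the divergence.

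Choose $a^2=c\min\{1/d,\max(\delta^2,1/q)\}$ with $c$ small, and use the appropriate version. By Fano's inequality, every rule for identifying $s$ errs with average probability at least $3/4$. This gives the first term of (3). Using the second version with $a^2=c/d$ and ignoring $Y$ gives the network-only bound. Theorem 2 follows. ∎

For Theorem 3(a), suppose that at every point of this packing, $|\mathcal C|^2$ is below the separation with probability above $1/2$. Selecting the packing point in $\mathcal C$ would then identify $s$ with probability at least $1/2-\beta>1/4$, a contradiction. This gives the term $\min(1/d,\delta^2+1/q)$.

For the term $d^{-3/2}$, apply Lemma 3 with
$$m=\lfloor d^{3/4}\rfloor,\qquad t=c_3d^{-1/4},\qquad L=3,$$
and with point masses at $0$ and $\epsilon_0$. Then $mt^3\le c_3^3$ and $m\epsilon_0\le c_1c_3$. For small $c_3$, the total variation is at most $1/4$.

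The law $\mathbb Q_0$ comes from a single point of $\mathcal F(0,0)$, with target $K(0)$. All components of $\mathbb Q_1$ have the same target $K(V)$, with $V\asymp m\epsilon_0^2\asymp d^{-3/4}$. Under $\mathbb Q_0$, an honest set therefore contains both targets with probability at least $1-2\beta-1/4>1/2$. Now use (S5). ∎

### C. Proof of Theorem 3(b)

Condition on $Y$ and work on $\mathcal E$. We write $O_p(a)$ for a quantity that is bounded by a constant times $a$ outside an event of any prescribed probability, uniformly in the parameter and in $X$. A superscript $\circ$ means that the diagonal is set to zero.

Take $\rho_0\le e^{-\bar M-1}/2$. Expanding $p$ in powers of $\rho e^\theta$ shows that $|p/\rho|_*$ and $|p'/\rho|_*$ are bounded, and that $|p/\rho-\exp|_*\le C\rho$. Put
$$\Theta^0=\Theta-G,\qquad H=P-p(\Theta^0),\qquad D=A-p(\Theta^0)=W+H,\qquad\tau=\|G\|_{(3)}/\nu .$$

#### C.1. *The confidence set*

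Factor $\hat K_A=\tilde Z\tilde Z^T$ with $\tilde Z\in\mathbb R^{n\times k}$, and then project the rows of $\tilde Z$ onto the ball of radius $M$. Let $\tilde\alpha$ be the vector $\hat\Theta1_n/n-(1_n^T\hat\Theta1_n)1_n/(2n^2)$, truncated entrywise to $[-M,M]$. Let $\tilde\Theta$ be the matrix (1) built from $(\tilde\alpha,\tilde Z)$.

By Lemmas 1 and 2 and (F4), after a rotation that changes no fitted matrix,
$$\|\tilde\alpha-\alpha\|^2+\|\tilde Z-Z_S\|_F^2\le Cn/d,\qquad\|\tilde\Theta-\Theta^0\|_{(1)}\le C\nu.\tag{S7}$$

Next refit each node. Let $(\check\alpha_i,\check Z_i)$ maximize
$$\sum_{j=1}^n\{A_{ij}\theta_j-\log(1+\rho e^{\theta_j})\},\qquad\theta_j=a+\tilde\alpha_j+z^T\tilde Z_j,$$
over $|a|\le M$ and $\|z\|\le M$. Build $\check\Theta$ from these values as in (1). Put $\check T=T(\check\Theta)$ and $\check K=[\Pi_X\check T\Pi_X]_k$.

Define a signed triangle count and a lack-of-fit statistic by
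$$S_1={\rm tr}\big([\{A-p(\tilde\Theta)\}^\circ]^3\big),\qquad S_2=\|(J-\Pi_X)\check TX\|_F^2-\sum_{i,j}\|X_j\|^2\omega(\check\Theta_{ij}),$$
where $X_j$ is the $j$th row of $X$. Define the balls
$$\mathcal C_A=\{K':\|K'-\hat K_A\|_F\le C_2\nu\},\qquad\mathcal C_Y=\{K':n\|K'-\check K\|_F^2\le C_4(S_2^++\nu^3)\},$$
where $S_2^+=\max(S_2,0)$. Set $\mathcal C=\mathcal C_A\cap\mathcal C_Y$ if
$$S_1\le C_3d^{3/2}\quad\text{and}\quad\|(I-\Pi_X)\hat K_A\|_F\le n/(2M),\tag{S8}$$
and set $\mathcal C=\mathcal C_A$ otherwise. The constants $C_3$ and $C_4$ are chosen below.

#### C.2. *The triangle count*

Write $H/\rho=H_0+H_1$, where $H_0=\exp(\Theta^0)\circ\{\exp(G)-1\}$. By the Schur product theorem,
$$H_0\succeq{\rm diag}(e^\alpha)\,G\,{\rm diag}(e^\alpha)\succeq0 .$$
So $\|H_0\|_{(3)}\ge e^{-2M}\|G\|_{(3)}$. By (S1), $\|H_1\|_{(3)}\le C\rho\|G\|_{(3)}$ and $\|H\|_{(3)}\le Cd^{1/2}\tau$. For small $\rho_0$, Hölder's inequality for traces gives ${\rm tr}\,H^3\ge cd^{3/2}\tau^3$.

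The statistic ${\rm tr}\{(D^\circ)^3\}$ is multilinear in the links, with mean ${\rm tr}\{(H^\circ)^3\}$. Adding the variances of its cubic, quadratic and linear parts bounds its variance by
$$C\{n^3\rho^3+n\rho^2\|H\|_F^2+\rho\|(H^\circ)^2\|_F^2\}\le Cd^3(1+\tau^4).$$

Moreover, $\|H-H^\circ\|_{(3)}\le C\rho n^{1/3}\le Cd^{1/2}$ and $\|D\|\le Cd^{1/2}(1+\tau)$. By (S1) and (S7), $\|p(\tilde\Theta)-p(\Theta^0)\|_{(1)}\le Cd^{1/2}$. Removing a diagonal at most doubles each of these norms. It follows that
$$S_1={\rm tr}\,H^3+O_p\{d^{3/2}(1+\tau^2)\}.$$

Choose $C_3$ so that $S_1\le C_3d^{3/2}$ with probability at least $1-\beta/4$ when $G=0$. There is then a constant $\tau_0$ such that $S_1>C_3d^{3/2}$ with probability at least $1-\beta/4$ whenever $\tau>\tau_0$.

#### C.3. *A row-wise expansion*

In this subsection and the next, assume that $\tau\le\tau_0$. Then $\|G\|\le C\nu$ and $\|D\|\le Cd^{1/2}$. Because $G\succeq0$ and $G_{ii}\le M^2$,
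$$(G^2)_{ii}\le G_{ii}\|G\|\le C\nu,\qquad\sum_i\{(G^2)_{ii}\}^2\le\sum_iG_{ii}(G^3)_{ii}\le C\nu^3.\tag{S9}$$

For a column $v$ of $X$, write
$$(\check T-\Theta)v=\zeta+b+y,\qquad\zeta=\{W^\circ\circ\omega(\Theta^0)\}v,\qquad y=\{\check T-T(\Theta^0)\}v .$$
The vector $b$ is deterministic. Since $|H_{ij}\omega(\Theta^0_{ij})-G_{ij}|\le CG_{ij}^2$, we have $|b_i|\le C\{(G^2)_{ii}+1\}$. By (S9), $\|b\|^2\le C\nu^3$.

We claim that
$$\|y\|^2=O_p(\nu^3),\qquad\zeta^Ty=O_p(\nu^3).\tag{S10}$$
Let $w_j=(1,Z_{S,j}^T)^T$ and $\tilde w_j=(1,\tilde Z_j^T)^T$. Let $u_i$ be the error of $(\check\alpha_i,\check Z_i)$ as an estimate of $(\alpha_i,Z_{S,i})$, and put $e_i=\|u_i\|$. The matrix $\dot D=D\circ\omega'(\Theta^0)$ has norm at most $C\nu$. Define
$$f_i=d^{-1/2}+\frac1d\Big\|\sum_jD_{ij}w_j\Big\|+\frac1n\Big\|\sum_j\dot D_{ij}v_jw_j\Big\|,\qquad g_i=\frac1d\Big\|\sum_jD_{ij}(\tilde w_j-w_j)\Big\|.$$
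The operator norm bounds and (S7) give $\|f\|\le C(n/d)^{1/2}$ and $\|g\|\le Cn^{1/2}/d$.

By (S7), each refitting criterion is $cd$-strongly concave. Its gradient at $(\alpha_i,Z_{S,i})$ is $\sum_jD_{ij}\tilde w_j+O(d^{1/2})$. Therefore
$$e_i\le C\min(f_i+g_i,1),\qquad e_i^2\le C(f_i^2+g_i),\qquad\|e\|\le C(n/d)^{1/2}.$$

Now $\check\Theta_{ij}-\Theta^0_{ij}=u_i^Tw_j+w_i^Tu_j+O(e_ie_j)$. Expanding $\omega$ in (S2) yields
$$|y_i|\le ne_if_i+C\Big\|\sum_j\dot D_{ij}v_ju_j\Big\|+C\sum_j(1+A_{ij}/\rho)(e_i^2+e_j^2).$$
By the degree bound, the first term and the terms containing $e_i^2$ total at most $Cn(f_i^2+g_i)$. As a vector indexed by $i$, the second term has norm at most $C\nu\|e\|$. On writing $A=P+W$, the terms containing $e_j^2$ have norm at most $C(n^{1/2}\|e\|^2+\nu\|e\|)$. Consequently,
$$|y_i|\le Cnf_i^2+t_i,\qquad\|t\|\le Cn^{3/2}/d.\tag{S11}$$

Splitting $D=W+H$ gives $f_i\le f_i'+f_i''$, where $f_i''$ is the deterministic contribution of $H$. Independence of the links gives $\mathbb E(f_i')^4\le Cd^{-2}$ and $\mathbb E\zeta_i^2\le C\nu^2$. The bound $\|H\|\le Cd^{1/2}$ gives $\|f''\|^2\le Cn/d$. Since $|H_{ij}|\le C\rho|G_{ij}|$, equation (S9) gives
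$$f_i''\le C\{(G^2)_{ii}/n\}^{1/2}\le Cd^{-1/4}.$$
Hence
$$\mathbb E\sum_if_i^4\le Cnd^{-3/2},\qquad\mathbb E\sum_if_i^2|\zeta_i|\le Cn\nu/d .$$
Together with (S11) and $\|\zeta\|=O_p(n^{1/2}\nu)$, these bounds prove (S10).

#### C.4. *The lack-of-fit statistic*

For every deterministic vector $a$, we have ${\rm var}(a^T\zeta)\le C\nu^2\|a\|^2$. Separating the square terms of $\|\zeta\|^2$ from its cross terms gives
$${\rm var}(\|\zeta\|^2)\le C(n^2\rho^{-3}+n^3\rho^{-2})\le C\nu^6,\qquad\mathbb E\|\zeta\|^2=\sum_{i\ne j}v_j^2p'(\Theta_{ij})\omega(\Theta^0_{ij})^2 .$$

By (F1) and (S1), the matrix $\{p'(\Theta)-p'(\Theta^0)\}\circ\omega(\Theta^0)\circ\omega(\Theta^0)$ has norm at most $C\nu/\rho$. Thus the last expectation is $\sum_{i,j}v_j^2\omega(\Theta^0_{ij})+O(\nu^3)$. Replacing $\Theta^0$ by $\check\Theta$ changes this sum by at most $Cn^{3/2}\|e\|/\rho\le C\nu^3$.

The projection $\Pi=J-\Pi_X$ has corank at most $k'+1$, so $\|(I-\Pi)\zeta\|=O_p(\nu)$. Put
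$$\mu=\Pi\Theta X=(I-\Pi_X)(K+G)X .$$
Expanding $\|\Pi(\Theta v+\zeta+b+y)\|^2$, using (S10), and summing over the columns of $X$ gives
$$S_2=\|\mu\|_F^2+O_p(\nu^3+\nu^{3/2}\|\mu\|_F).\tag{S12}$$
The same decomposition and (S3) give
$$n\|\check K-K\|_F^2\le Cn^3\eta^2+O_p(\nu^3).\tag{S13}$$

Suppose that $\eta^2\le1/(2M)$. Write $\Pi_XZ_S=XR$ with $\|R\|\le C$. Since $GZ_S=0$,
$$\mu R=(I-\Pi_X)Z_S(Z_S^T\Pi_XZ_S)-(I-\Pi_X)G(I-\Pi_X)Z_S .$$
The eigengap then gives
$$C\|\mu\|_F\ge n^{1/2}\eta\{\lambda_k(K)-n\eta^2-\|G\|\}\ge n^{3/2}\eta/(2M).$$
By (S12) and (S13), we can choose $C_4$ so that $K\in\mathcal C_Y$ with probability at least $1-\beta/2$ whenever $\tau\le\tau_0$ and $\eta^2\le1/(2M)$.

#### C.5. *Coverage and diameter*

On $\mathcal E$ we have $K\in\mathcal C_A$. Moreover,
$$n\eta/M^{1/2}-C_2\nu\le\|(I-\Pi_X)\hat K_A\|_F\le Mn\eta+C_2\nu .$$
For large $n$, the second condition in (S8) therefore fails if $\eta^2>1/(2M)$ and holds if $\eta^2\le1/d$.

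If $\tau>\tau_0$ or $\eta^2>1/(2M)$, then $\mathcal C=\mathcal C_A$ with probability at least $1-\beta/2$. In the remaining case, Section C.4 shows that $K\in\mathcal C_Y$ with at least that probability. Hence $\mathcal C$ is honest.

Finally, let $G=0$. We always have $|\mathcal C|^2\le C/d$. If $\eta^2\le1/d$, then (S8) holds with probability at least $1-\beta/3$. Also $\|\mu\|_F\le Cn^{3/2}\eta$. By (S12), for every value of $\eta$,
$$|\mathcal C|^2\le C\min(1/d,\ \eta^2+d^{-3/2})$$
with conditional probability at least $1-\beta/2$. Markov's inequality and Lemma 2 give $\eta^2\le C(\delta^2+1/q)$ with probability at least $1-\beta/2$. ∎
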